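\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\p{\mathbb{P}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\ve{\varepsilon}

\begin{document}

\title{Attainable accuracy of inference on heavy tails\\ of a mixing sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which normalising sequences a tail index estimator can attain when the data are stationary and $\beta$-mixing, with a continuous marginal, and neither the closeness of the tail to a power law nor the mixing rate is known. Take any family of classes, each defined by a bound on the slowly varying factor and a bound on the mixing coefficients, and assign a small target accuracy to each class. Two explicit inequalities are necessary and, up to absolute constants, sufficient for one estimator to meet all the targets with probability $1-\delta$. The criterion is non-asymptotic. Sufficiency requires $\delta\le 1/(8\ln n)$ and mixing coefficients below $\delta/50$ at lags of order $n/\ln(1/\delta)$.

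For tail remainders $\bar F^{\,b}$ and mixing rates $k^{-a}$ we find the minimax exponents and all profiles of exponents that one estimator can achieve. The minimax exponents are achievable simultaneously for all $a\ge a_0$, $b\ge b_0$ if and only if $a_0\ge1+1/b_0$. Finally, suppose an estimator achieves the Hall--Welsh exponent for every $b$, uniformly over $m$-dependent data for each $m$. Then it has no polynomial rate at some fixed sequence whose marginal is exactly Pareto and whose mixing coefficients decay faster than any power.
\end{abstract}

\section{Introduction}

Heavy tails are usually estimated from time series, such as asset returns, insurance claims or network loads. The accuracy of an estimate then depends on two things the statistician does not know: how soon the tail becomes close to a power law, and how fast the dependence between observations dies out. We ask how well one can do without knowing either.

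Let $\{X_t\}$ be a strictly stationary sequence of positive random variables with a continuous distribution function (d.f.) $F$, and let $X_1,\ldots,X_n$ be observed. Put $\bar F=1-F$. The tail is \emph{heavy} if
\begin{equation}\label{heavy}
\bar F(x)=L(x)x^{-\alpha}\qquad(\alpha>0)
\end{equation}
with $L$ slowly varying at infinity. We wish to estimate the tail index $\alpha$ and the upper quantile $x_q=\min\{x:\bar F(x)\le q\}$ at a level $q$ beyond the range of the sample.

Dependence is measured by the $\beta$-mixing coefficients. Here $\beta_X(k)$, $k\ge1$, is the total variation distance between the joint law of $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$ and the product of their laws.

For independent data with $L(x)=c(1+O(x^{-b\alpha}))$, Hall and Welsh \cite{HW} showed that the best rate of tail index estimation is $n^{-b/(2b+1)}$. Drees \cite{D98,D01} treated more general remainders and bounded the asymptotic minimax risk. Novak \cite{N14} obtained non-asymptotic two-point lower bounds for the tail index, the tail constant and extreme quantiles. He argued that the error should be multiplied by an ``information functional'' of the unknown distribution before the supremum is taken. This raises the question of which non-uniform normalisations can be attained.

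For independent data and unknown $b$, Carpentier and Kim \cite{CK} proved that the price of adaptation is the replacement of $n$ by $n/\ln\ln n$. Boucheron and Thomas \cite{BT} attained that rate with Hill's estimator; see also \cite{LST}. For dependent data there is an extensive limit theory \cite{D00,Hs,N11}. It typically supplements mixing with a condition that limits the clustering of extremes. No such condition is imposed here.

The paper gives a criterion for a normalisation to be attainable over an arbitrary family of classes, each specified by a bound on the variation of $L$ and a bound on $\beta_X$ (Theorems \ref{T1} and \ref{T2}). The necessary and the sufficient conditions agree up to absolute constants when the target accuracies are small, the error probability $\delta$ is at most $1/(8\ln n)$, and $\delta$ dominates the mixing coefficients at lags of order $n/\ln(1/\delta)$.

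The criterion consists of two inequalities. The first balances bias against variance within a class. The second links the tail bound of one class to the mixing bound of another, and it has no counterpart for independent data. A mixing sequence can keep a small part of its marginal law in clusters so long and so rare that the sample contains none of them. The sample then looks independent, but with a different tail index. The main point of Theorem \ref{T2} is that this is the only obstacle to adaptation: the clusters that do appear in the sample can be allowed for from the data.

It follows that in general there is no best normalisation. One can adapt to the tail or to the mixing rate, but adapting to both may cost a power of $n$. For power-type bounds Theorem \ref{T4} gives the exact trade-off. Theorem \ref{T6} shows that full adaptation to the tail on finitely dependent data rules out every polynomial rate at one fixed, rapidly mixing sequence.

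Several ingredients are known. Variance bounds under mixing are surveyed by Rio \cite{Rio}. Sequences that hold their value for a long time serve as extremal examples in \cite{DMR}. The exponent $a/(1+a)$ for non-summable mixing rates $k^{-a}$ appears in the empirical process bounds of Deb and Mukherjee \cite{DM}. Cai and Low \cite{CL} describe adaptation for linear functionals in Gaussian noise through pairs of classes. The closest analogue of our negative results is due to Liu and Gao \cite{LG}: in density estimation under arbitrary contamination, one cannot adapt both to the smoothness and to the contamination level. Our estimator combines Lepski's comparison of estimates \cite{Lep} with the use of the spread of subsample estimates as a measure of error, as in \cite{KBW}.

\section{Results}

An \emph{envelope} is a non-decreasing function $\Delta:(0,1)\to[0,\infty]$ with $\Delta(0+)=0$. A continuous d.f.\ obeying (\ref{heavy}) \emph{has envelope} $\Delta$ if
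\begin{equation}\label{env}
|\ln L(y)-\ln L(x)|\le\Delta(\bar F(x))
\quad\text{whenever } x\le y,\ \ \bar F(x)<1,\ \ \bar F(y)\ge\bar F(x)/e .
\end{equation}
By the uniform convergence theorem for slowly varying functions, every such d.f.\ has some envelope. Under the Hall--Welsh condition one can take $\Delta(p)=O(p^b)$ as $p\to0$. Pareto laws have envelope $\Delta\equiv0$.

A \emph{mixing rate} is a non-increasing function $\beta:[0,\infty)\to[0,1]$ that is constant on each interval $[k,k+1)$, with $\beta(0)=1$ and $\beta(\infty)=0$. Let $\C(\Delta,\beta)$ be the class of stationary sequences whose marginal d.f.\ has envelope $\Delta$ and which satisfy $\beta_X(k)\le\beta(k)$ for all $k\ge1$. The tail index and the scale are unrestricted.

Consider an arbitrary family $\C_i=\C(\Delta_i,\beta_i)$, $i\in I$. Fix $n\ge3$ and $\lambda\ge1$, and denote
\[
\delta=e^{-\lambda}/8,\qquad N=n/\lambda,
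\]
\[
p_i(\ve)=\sup\{p\in(0,1):\Delta_i(p)\le\ve\},\qquad z_i(\ve)=N\ve\, p_i(\ve).
\]
We call numbers $\ve_i\in(0,1)$, $i\in I$, \emph{compatible} if for all $i,j\in I$
\begin{gather}
N\int_0^{z}\min\{p_i(\ve_i),\beta_i(t)\}\,dt\le z^2\qquad\text{at } z=z_i(\ve_i),\tag{A}\\
N\beta_j(z)\le z\qquad\text{at } z=z_i(\ve_i\vee\ve_j).\tag{B}
\end{gather}
Roughly, $z_i(\ve)$ out of $N$ observations must be moved in order to change the tail index by a fraction $\ve$ within $\C_i$. Condition (A) says that this number exceeds the random fluctuation of the number of exceedances. Condition (B) says that a sequence from $\C_j$ cannot hide that many observations.

\begin{theorem}\label{T1}
Let $0<\ve_i\le1/16$. If some estimator $\hat\alpha_n$ satisfies
\begin{equation}\label{att}
\sup_{\C_i}\p(|\hat\alpha_n/\alpha-1|>\ve_i)\le\delta\qquad(\forall i\in I),
\end{equation}
then the numbers $8\ve_i$ are compatible. The same is true if $0<q<1/n$ and an estimator $\hat x_n$ satisfies (\ref{att}) with $|\hat\alpha_n/\alpha-1|$ replaced by $\alpha|\ln(\hat x_n/x_q)|/\ln(1/(nq))$.
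\end{theorem}

\begin{theorem}\label{T2}
There exist absolute constants $c_0,C>0$ with the following property. Let the numbers $\ve_i\le c_0$ be compatible. Assume that $\lambda\ge\ln\ln n$, or that all the envelopes $\Delta_i$ coincide. Then there is an estimator $\hat\alpha_n$ such that
\begin{equation}\label{up}
\sup_{\C_i}\p(|\hat\alpha_n/\alpha-1|>C\ve_i)\le\delta/2+25\beta_i(N/1000)\qquad(\forall i\in I).
\end{equation}
For every $0<q\le1/n$ there is an estimator $\hat x_n$ that satisfies (\ref{up}) with $|\hat\alpha_n/\alpha-1|$ replaced by $\alpha|\ln(\hat x_n/x_q)|/\ln(1/q)$.
\end{theorem}

Thus, if $\lambda\ge\ln\ln n$ and $\beta_i(N/1000)\le\delta/50$ for all $i$, conditions (A) and (B) describe all attainable systems of small accuracies, up to an absolute constant factor. The same holds for quantiles of level $q\le n^{-2}$, where the two logarithmic normalisations differ by a factor of at most two. The restriction on $\lambda$ reflects the iterated logarithm found in \cite{CK}.

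Dividing by $Nzp$ turns (A) into
\begin{equation}\label{A1}
\int_0^1\min\{1,\beta_i(N\ve pt)/p\}\,dt\le\ve_i
\end{equation}
at $\ve=\ve_i$, $p=p_i(\ve_i)$. The left-hand side is non-increasing in $\ve$ and $p$, so (\ref{A1}) persists for all larger $\ve$ and $p$. For such $\ve$ and $p$ it entails
\begin{equation}\label{A2}
\beta_i(N\ve p)\le\ve_ip,\qquad N\ve^2p\ge1 .
\end{equation}
Indeed, the first inequality holds because $\beta_i$ is monotone and $\ve_i<1$. It forces $z_i(\ve_i)\ge1$. The integral in (A) is then at least $p_i(\ve_i)$, which gives the second.

By (\ref{A2}), condition (B) for a pair $i,j$ follows from (A) whenever $\beta_j\le\beta_i$ or $\Delta_i\le\Delta_j$. In particular, (B) imposes nothing if only the envelope, or only the mixing rate, is unknown.

We first consider a single class. Let $\ve_n^*$ be the infimum of those $\ve$ for which some estimator satisfies $\sup_{\C(\Delta,\beta)}\p(|\hat\alpha_n/\alpha-1|>\ve)\le\delta$.

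\begin{corollary}\label{C3}
Let $\Delta(p)=p^b$, where $0<b<\infty$, and let $\lambda\ge1$ be fixed. As $n\to\infty$,
\[
\ve_n^*\asymp
\begin{cases}
n^{-b/(2b+1)} & \text{if }\beta(k)=0\text{ for all large }k,\\
(n/\ln n)^{-b/(2b+1)} & \text{if }\beta(k)=e^{-ck},\ c>0,\\
n^{-b/(2b+1+1/a)} & \text{if }\beta(k)=(1+k)^{-a},\ a>1,\\
(n/\ln n)^{-b/(2b+2)} & \text{if }\beta(k)=(1+k)^{-1},\\
n^{-ab/((1+a)(1+b))} & \text{if }\beta(k)=(1+k)^{-a},\ 0<a<1.
\end{cases}
\]
\end{corollary}

Hence even geometric mixing does not by itself preserve the Hall--Welsh rate.

We now let both parameters be unknown. For $a,b\in(0,\infty]$ let $\C_{a,b}$ be the class with $\Delta(p)=p^b$ and $\beta(k)=(1+k)^{-a}$, $k\ge1$. The value $a=\infty$ means independence, and $b=\infty$ means a Pareto marginal. Put
\[
g(a,b)=\frac1{(1+1/a)(1+1/b)},\qquad
r(a,b)=\min\Bigl\{g(a,b),\ \frac1{2+(1+1/a)/b}\Bigr\}.
\]
The first term gives the minimum if $a\le1$, and the second if $a\ge1$.

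Let $\Theta\subset(0,\infty]^2$ be any set. A function $s:\Theta\to[0,\infty)$ is called \emph{achievable} if one sequence of estimators satisfies
\begin{equation}\label{ach}
\sup_{\C_{a,b}}\p(|\hat\alpha_n/\alpha-1|>n^{-u})\to0
\qquad\text{for all }(a,b)\in\Theta,\ \ 0<u<s(a,b).
\end{equation}

\begin{theorem}\label{T4}
A function $s$ is achievable if and only if
\begin{equation}\label{prof}
s(a,b)\le r(a,b),\qquad \min\{s(a,b),s(a',b')\}\le g(a',b)
\end{equation}
for all $(a,b),(a',b')\in\Theta$. The criterion is unchanged if $|\hat\alpha_n/\alpha-1|$ in (\ref{ach}) is replaced by $\alpha|\ln(\hat x_n/x_{q_n})|$, where $q_n\le1/(2n)$ and $\ln(1/q_n)=O(\ln n)$.
\end{theorem}

In particular, $r(a,b)$ is the minimax exponent of $\C_{a,b}$.

\begin{corollary}\label{C5}
\textup{(i)} Let $0<a_0,b_0<\infty$. The function $r$ is achievable on $[a_0,\infty]\times[b_0,\infty]$ if and only if $a_0\ge1+1/b_0$.

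\textup{(ii)} The function $r$ is achievable on a set $\Theta\subset(0,1]\times(0,\infty]$ if and only if $\Theta$ is totally ordered in the coordinatewise order.

\textup{(iii)} If $s$ is achievable on $(0,\infty]^2$ and $s(\infty,b)=b/(2b+1)$ for all finite $b$, then $s(a,b)=0$ for all $a<\infty$ and $b\le\infty$.

\textup{(iv)} The positive function $\min\{r(a,b),(1+1/(a\wedge b))^{-2}\}$ is achievable on $(0,\infty]^2$.
\end{corollary}

By (iv), one estimator can have a polynomial rate in every class $\C_{a,b}$. By (iii), an estimator that is fully adaptive for independent data has a polynomial rate in none of the classes with $a<\infty$.

The unfavourable sequences behind (iii) depend on $n$. If the estimator is adaptive for finitely dependent data, a single sequence suffices.

\begin{theorem}\label{T6}
Suppose that for all $b\in(0,\infty)$, $m\ge1$ and $0<u<b/(2b+1)$,
\[
\p(|\hat\alpha_n/\alpha-1|>n^{-u})\to0
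\]
uniformly over stationary $m$-dependent sequences whose marginal has envelope $p^b$. Then there is a stationary sequence with $\p(X_t>x)=1/x$, $x\ge1$, such that $k^a\beta_X(k)\to0$ for every $a>0$ and
\[
\limsup_{n\to\infty}\p(|\hat\alpha_n-1|>n^{-u})=1\qquad(\forall u>0).
\]
\end{theorem}

Estimators satisfying the assumption exist. To obtain one, apply Theorem \ref{T2} with $\lambda=\ln n$, the envelopes $p^b$, the common rate $\beta(k)=\mathbf 1\{k\le\ln n\}$ and the accuracies $((1+\ln n)/N)^{b/(2b+1)}$, keeping those $b$ for which the accuracy is at most $c_0$.

\section{Proofs}

The lower bounds use sequences built from \emph{runs}. Let $\mu$ be a finite measure on pairs $(\tau,\zeta)$, where $\tau\in\{1,2,\ldots\}$ is a length and $\zeta$ is a mark that includes a positive value. At each $t\in\mathbb Z$, independently, runs start according to a Poisson process with intensity $\tau^{-1}\mu(d\tau,d\zeta)$. A run of length $\tau$ that starts at $t$ covers the sites $t,\ldots,t+\tau-1$. Thus the runs covering a given site have intensity $\mu$, and the runs meeting $\{1,\ldots,n\}$ have intensity $(n+\tau-1)\tau^{-1}\mu$.

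To \emph{overwrite} a background sequence, independent of the runs, means to replace its value at each covered site by the value of a covering run chosen uniformly at random. Write $|\mu|$ for the total mass of $\mu$. If the background has marginal $R$, the result has marginal
\begin{equation}\label{marg}
e^{-|\mu|}R+(1-e^{-|\mu|})\bar\mu,
\end{equation}
where $\bar\mu$ is the law of the value under $\mu/|\mu|$. The mixing coefficients of such sequences are bounded in Lemma \ref{L7} below.

We identify d.f.s with distributions. Throughout, $\bar F_0(x)=1/x$, $x\ge1$. This law has every envelope.

\begin{proof}[Proof of Theorem \ref{T1}]
Suppose that (A) or (B) fails for the numbers $8\ve_i$. Put $\ve=8\ve_i$ in the first case and $\ve=8(\ve_i\vee\ve_j)$ in the second, so that $\ve\le1/2$. Denote
\[
p=p_i(\ve)\vee n^{-1},\qquad z=N\ve p .
\]
The inequality in question fails at these $p$ and $z$ too: if $p=1/n$, then $z<1$, and both inequalities fail because mixing rates equal $1$ on $[0,1)$.

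Note that $\Delta_i>\ve$ on $(p,1)$. Hence a d.f.\ has envelope $\Delta_i$ provided that
\begin{equation}\label{memb}
L\text{ is constant on }\{\bar F\le p\},\qquad |d\ln L|\le\ve\,|d\ln\bar F|\ \text{ on }\{p<\bar F<1\}.
\end{equation}

\emph{Failure of} (A). Let $m(u)=\#\{k\ge0:\beta_i(k)>u\}$, $0<u<1$. By Fubini's theorem,
\[
\int_0^p\min\{z,m(u)\}\,du=\int_0^z\min\{p,\beta_i(t)\}\,dt>z^2/N=z\ve p .
\]
Therefore a constant multiple $\theta$ of $\min\{1,m/z\}$ satisfies
\begin{equation}\label{theta}
0\le\theta(u)\le\min\{1,m(u)/z\},\qquad\int_0^p\theta(u)\,du=\ve p .
\end{equation}
Put $\pi=1-e^{-p/2}\in[p/3,p/2]$ and $\gamma=\ve\pi/p\in[\ve/3,\ve/2]$.

Let $\bar H_0(x)=(px)^{-1}$ and $\bar H_1(x)=(px)^{-(1-\gamma)}$ for $x\ge1/p$. Since $dH_1/dH_0=(1-\gamma)(px)^\gamma\ge1-\gamma$, we can write $H_1=(1-\gamma)H_0+\gamma G$ with a probability measure $G$. As $\gamma\le1/4$,
\begin{equation}\label{chi}
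\int\Bigl(\frac{dG}{dH_0}-1\Bigr)^2dH_0
=\frac1{\gamma^2}\Bigl(\frac{(1-\gamma)^2}{1-2\gamma}-1\Bigr)=\frac1{1-2\gamma}\le2 .
\end{equation}

Take an i.i.d.\ background with marginal $(F_0-\pi H_0)/(1-\pi)$. Overwrite it by runs that carry a label $u\in(0,p)$. Under $\mu$ the label has measure $du/2$, and a run with label $u$ has length $m(u)$. Its value has law $H_0$ under $\p_0$, and law $H_0+\theta(u)(G-H_0)$ under $\p_1$.

By Lemma \ref{L7}, in both cases $\beta_X(k)$ is at most the Lebesgue measure of $\{u:m(u)>k\}$, which equals $\beta_i(k)$. By (\ref{marg}), the marginal is $F_0$ under $\p_0$, and under $\p_1$ it is
\[
F_1=F_0+\pi\ve(G-H_0)=F_0+p(H_1-H_0).
\]
This d.f.\ has tail index $1-\gamma$. Its slowly varying factor equals $x^{-\gamma}$ on $[1,1/p]$ and is constant afterwards, so (\ref{memb}) holds. Thus both sequences belong to $\C_i$.

The sample is a function of the runs meeting $\{1,\ldots,n\}$ and of independent variables that have the same law under $\p_0$ and $\p_1$. Poisson processes with finite intensities $\Lambda_0,\Lambda_1$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{d\Lambda_0}-\sqrt{d\Lambda_1})^2)$. Using $(\sqrt y-1)^2\le(y-1)^2$, (\ref{chi}) and (\ref{theta}), we find that the affinity $\mathcal A$ of the two systems of runs satisfies
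\[
-\ln\mathcal A\le\frac12\int_0^p\Bigl(1+\frac n{m(u)}\Bigr)\theta^2(u)\,du
\le\frac{\ve p}2\Bigl(1+\frac nz\Bigr)\le\frac14+\frac\lambda2 .
\]

Let $E_0$ and $E_1$ be the events that $|\hat\alpha_n/\alpha-1|>\ve_i$ for $\alpha=1$ and for $\alpha=1-\gamma$, respectively. Since $\gamma>2\ve_i$, one of them always occurs. As in \cite[Lemma 5]{N14}, the Cauchy--Schwarz inequality gives $\mathcal A\le\p_0^{1/2}(E_0)+\p_1^{1/2}(E_1)$. Hence
\[
\max\{\p_0(E_0),\p_1(E_1)\}\ge\mathcal A^2/4\ge e^{-\lambda-1/2}/4>\delta,
\]
which contradicts (\ref{att}).

\emph{Failure of} (B). Now $\beta_j(z)>\ve p$. Put
\[
\gamma=\ve/2,\qquad x_*=\frac{1/p+\gamma}{1+\gamma}\in[1,1/p],\qquad\eta=\frac{\gamma p}{1+\gamma p},
\]
and let $F_2$ have the density
\begin{equation}\label{F2}
(1-\eta)^{-1}x^{-2}\min\{1,(x/x_*)^{-\gamma}\}\qquad(x\ge1).
\end{equation}
Integration gives
\[
\bar F_2(x)=\frac{1/x-\eta}{1-\eta}\quad(1\le x\le x_*),\qquad
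\bar F_2(x)=p\,(x/x_*)^{-1-\gamma}\quad(x\ge x_*).
\]
The tail index is $1+\gamma$. On $[1,x_*]$ we have $-d\ln\bar F_2/d\ln x=1/(1-\eta x)\in[1,1+\gamma]$. Hence $|d\ln L|\le\gamma|d\ln\bar F_2|$ there, and (\ref{memb}) holds. An i.i.d.\ sequence with marginal $F_2$ therefore belongs to $\C_i$.

By (\ref{F2}), $F_0=(1-\eta)F_2+\eta G$ for a probability measure $G$ on $[x_*,\infty)$. Overwrite the i.i.d.\ sequence by runs of length $\tau=\lfloor z\rfloor+1$, with values drawn from $G$ and with
\[
|\mu|=-\ln(1-\eta)=\ln(1+\gamma p)\le\ve p/2 .
\]
The result has marginal $F_0$. By Lemma \ref{L7}, $\beta_X(k)\le\ve p<\beta_j(k)$ for $k\le z$, and $\beta_X(k)=0$ for $k>z$. Thus it belongs to $\C_j$.

With probability at least $\exp(-|\mu|(1+n/z))\ge e^{-1/4-\lambda/2}$, no run meets $\{1,\ldots,n\}$. Given this event, the sample is i.i.d.\ with d.f.\ $F_2$. By (\ref{att}) for $\C_i$, the conditional probability that
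\[
\hat\alpha_n\ge(1+\gamma)(1-\ve_i)>1+\ve_j
\]
is at least $1/2$; here we used $\gamma=4(\ve_i\vee\ve_j)\le1/4$. Since $e^{-1/4-\lambda/2}/2>\delta$, this contradicts (\ref{att}) for $\C_j$.

\emph{Quantiles.} Let $Q=\ln(1/(nq))\le\ln(p/q)$. The values of $\ln x_q$ under $F_1$ and $F_0$ differ by at least $\gamma Q/(1-\gamma)$. This exceeds $\ve_iQ+\ve_iQ/(1-\gamma)$, the sum of the two tolerances. The values under $F_2$ and $F_0$ differ by at least $\gamma Q/(1+\gamma)$, because $x_*\le1/p$. This exceeds $(\ve_i+\ve_j)Q$. Hence both arguments apply to $\hat x_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We use Berbee's coupling \cite{Ber} (see also \cite[Chapter 5]{Rio}) in the following form. Let $\xi_1,\ldots,\xi_M$ be successive blocks of $\{X_t\}$, separated by gaps of length at least $k$. Then on an extended probability space there are independent $\xi_l^*$, distributed as $\xi_l$, with $\p(\xi_l^*\ne\xi_l)\le\beta_X(k)$.

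All constants implied by $O(\cdot)$ are absolute, and $c_0$ is taken small enough whenever needed. By (\ref{A2}), $N\ge\ve_i^{-2}\ge c_0^{-2}$.

\emph{Step 1. An estimator for a given accuracy.}
Put $T=4\lceil100\lambda\rceil$ and $N_1=\lfloor n/(2T)\rfloor$, so that $N/1000\le N_1\le N/800$. Select from the sample $T$ \emph{segments} of length $N_1$, separated by gaps of length $N_1$.

Let $e_v=c_02^{-v}$. We use only those $v\ge0$ for which $I_v=\{i:\ve_i\le e_v\}$ is non-empty. There are at most $\log_2n$ of them. Fix such a $v$, write $\ve=e_v$, and denote
\[
p_0=\inf_{i\in I_v}p_i(\ve),\qquad z_0=N\ve p_0,\qquad\ell=\lceil z_0\rceil .
\]
By (\ref{A2}), $z_0\ge1$, so $\ell\le2z_0$. By (B) and monotonicity, $N\beta_j(z_i(\ve))\le z_i(\ve)$ for all $i,j\in I_v$. Since $\beta_j$ is right-continuous,
\begin{equation}\label{floor}
N\beta_j(z_0)\le z_0\qquad(j\in I_v).
\end{equation}

In each segment keep $M=\lfloor N_1/(2\ell)\rfloor$ blocks of length $\ell$, separated by gaps of length $\ell$. The number $\nu=M\ell$ of observations kept satisfies $N/4000\le\nu\le N/2$.

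Below, $k$ runs through the powers of two not exceeding $\nu$. Let $Z_l(k)$ be the $k$th largest observation kept in segment $l$. Let $Z^-(k)$ and $Z^+(k)$ be the $(T/4)$th smallest and the $(T/4)$th largest of $Z_1(k),\ldots,Z_T(k)$. For $k\le\nu/2$ put
\[
D(k)=\ln\frac{Z^-(k)}{Z^-(2k)},\qquad
W(k)=\ln\frac{Z^+(k)}{Z^-(k)}+\ln\frac{Z^+(2k)}{Z^-(2k)} .
\]
Call $k$ \emph{stable} if $D(k)>0$ and $W(k)\le C_1\ve D(k)$, where the absolute constant $C_1$ is chosen in Step 4.

Let $\hat k$ be the smallest stable $k>\nu p_0/8$. If all envelopes coincide, let $\hat k$ instead be the power of two in $(\nu p_0/8,\nu p_0/4]$. Define
\[
\hat\alpha^{(v)}=\frac{\ln2}{D(\hat k)},\qquad
\hat x^{(v)}=Z^-(\hat k)\Bigl(\frac{\hat k}{\nu q}\Bigr)^{1/\hat\alpha^{(v)}} .
\]
The second formula is Weissman's extrapolation \cite{W}. If these quantities are undefined, set them equal to $1$.

\emph{Step 2. One segment.}
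From now on the data come from $\C_i$, and $v$ is such that $i\in I_v$. Denote
\[
p=p_i(\ve)\ge p_0,\qquad z=N\ve p\ge z_0,\qquad\rho=\ve_i/\ve\le1 .
\]
The variables $U_t=\bar F(X_t)$ are uniform on $(0,1)$. Let $S(u)$ be the number of observations kept in segment $l$ for which $U_t\le u$, and put $V_l(k)=\bar F(Z_l(k))$. Then $\E S(u)=\nu u$ for $u\in[0,1]$, and $V_l(k)\le u$ if and only if $S(u)\ge k$.

By (\ref{floor}), $M\beta_i(\ell)\le N\beta_i(z_0)/(1600z_0)\le0.01$. So, at a cost of $0.01$ in probability, we may replace $S(u)$ by a sum $S^*$ of $M$ independent variables with values in $[0,\ell]$, with the same mean. Let $\sigma^2$ be the variance of $S^*$.

If $\sigma\ge20\ell$, the Berry--Esseen inequality gives $|\p(S^*\le\nu u)-1/2|\le\ell/\sigma\le0.05$. If $\sigma<20\ell$, Chebyshev's inequality gives $\p(|S^*-\nu u|<30\ell)\ge5/9$. Taking $u=(k\pm30\ell)/\nu$, we obtain for every $k$
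\begin{equation}\label{one}
\p(\nu V_l(k)\le k+30\ell)\ge0.44,\qquad\p(\nu V_l(k)\ge k-30\ell)\ge0.44 .
\end{equation}
(If $u\notin(0,1)$, the corresponding bound is trivial.) Note that (\ref{one}) needs no bound on $\sigma$.

For $u\le p$ we do have such a bound. The covariance of $\mathbf 1\{U_0\le u\}$ and $\mathbf 1\{U_t\le u\}$ is at most $\min\{p,\beta_i(t)\}$. Since $\ell\le2z$, (\ref{A1}) yields
\[
\sigma^2\le2\nu\int_0^\ell\min\{p,\beta_i(t)\}\,dt\le4N\int_0^z\min\{p,\beta_i(t)\}\,dt\le4\rho z^2 .
\]
If $k\le\nu p/2$, then $(k+10z)/\nu\le p$. Chebyshev's inequality at $u=(k\pm10z)/\nu$ gives
\begin{equation}\label{two}
\p(|\nu V_l(k)-k|\le10z)\ge1-0.08\rho-M\beta_i(\ell)\ge0.9\qquad(k\le\nu p/2).
\end{equation}

\emph{Step 3. All segments.}
Couple the $T$ segments with independent copies. By Markov's inequality, at most $0.04T$ of them differ from their copies, except with probability at most $25\beta_i(N/1000)$.

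Assume first that the envelopes do not all coincide, so that $\lambda\ge\ln\ln n$. As $v$ and $k$ vary, (\ref{one}) and (\ref{two}) describe at most $3(\log_2n)^2\le7e^{2\lambda}$ events per segment. By Hoeffding's inequality, the frequency of each among the copies is at least its probability minus $0.1$, except with total probability at most $7e^{2\lambda-0.02T}\le\delta/2$.

Outside these exceptional events, each event in (\ref{one}) occurs in more than $T/4$ of the original segments, and each event in (\ref{two}) occurs in more than $3T/4$ of them. Put $V^\pm(k)=\bar F(Z^\mp(k))$. It follows that for all $v$ with $i\in I_v$,
\begin{gather}
\nu V^-(k)\le k+30\ell,\qquad\nu V^+(k)\ge k-30\ell\qquad(\text{all }k),\label{E1}\\
|\nu V^\pm(k)-k|\le10z\qquad(k\le\nu p/2).\label{E2}
\end{gather}

Now assume that the envelopes coincide. Then $p_0=p$, the number $\hat k$ is not random, and we shall need only (\ref{E2}) at $\hat k$ and $2\hat k$. By (\ref{A2}), $M\beta_i(\ell)\le0.01\rho$, so the event in (\ref{two}) fails with probability at most $0.1\rho$. By Chernoff's bound, the probability that it fails in $0.2T$ or more copies is at most
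\[
(\rho/2)^{0.2T}e^{0.1T(2-\rho)}\le\rho e^{-0.03T}.
\]
The values of $\rho$ for different $v$ add up to at most $2$. Hence the total probability is at most $4e^{-12\lambda}\le\delta/2$.

In both cases the required inequalities hold outside an event whose probability is bounded by the right-hand side of (\ref{up}). The rest of the proof is deterministic.

\emph{Step 4. Accuracy of $\hat\alpha^{(v)}$ and $\hat x^{(v)}$.}
Since $F$ is continuous and $\Delta_i\le\ve$ on $(0,p)$, repeated use of (\ref{env}) gives
\begin{equation}\label{chain}
\Bigl|\alpha\ln\frac yx-\ln\frac{\bar F(x)}{\bar F(y)}\Bigr|
\le\ve\Bigl(1+\ln\frac{\bar F(x)}{\bar F(y)}\Bigr)\qquad(x\le y,\ \bar F(x)<p).
\end{equation}
Let $k_*$ be the power of two in $(\nu p/8,\nu p/4]$. It exists because $Np\ge\ve^{-2}$. By (\ref{E2}), $V^\pm(k)=(k/\nu)(1+O(\ve))<p$ for $k=k_*$ and $k=2k_*$. Therefore (\ref{chain}) gives
\[
\alpha D(k_*)=\ln2+O(\ve),\qquad\alpha W(k_*)=O(\ve).
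\]
Fix $C_1$ so that these bounds make $k_*$ stable. We claim that
\begin{equation}\label{good}
\alpha D(\hat k)=\ln2+O(\ve),\qquad\nu V^+(\hat k)/\hat k=1+O(\ve).
\end{equation}
If the envelopes coincide, then $\hat k=k_*$ and (\ref{good}) has just been shown.

Otherwise $\nu p_0/8<\hat k\le k_*$. By monotonicity in $k$, the four numbers $V^\pm(\hat k)$, $V^\pm(2\hat k)$ are less than $p$. Denote
\[
d=\ln\frac{V^+(2\hat k)}{V^+(\hat k)},\qquad
w=\ln\frac{V^+(\hat k)}{V^-(\hat k)}+\ln\frac{V^+(2\hat k)}{V^-(2\hat k)} .
\]
Since $\ell\le2N\ve p_0=O(\ve\hat k)$, inequalities (\ref{E1}) yield
\begin{equation}\label{sand}
-O(\ve)\le\ln(\nu V^+(k)/k)\le w+O(\ve)\qquad(k=\hat k,\ 2\hat k).
\end{equation}
Hence $|d-\ln2|\le w+O(\ve)$. By (\ref{chain}),
\[
|\alpha D(\hat k)-d|\le\ve(1+d),\qquad|\alpha W(\hat k)-w|\le\ve(2+w).
\]
Stability of $\hat k$ now gives $w=O(\ve(1+d))=O(\ve(1+w))$. For small $c_0$ this forces $w=O(\ve)$, and (\ref{good}) follows from (\ref{sand}).

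Note that $q\le1/n<V^+(\hat k)$, since $\hat k/\nu\ge2/n$. Apply (\ref{chain}) with $x=Z^-(\hat k)$ and $y=x_q$. Together with (\ref{good}), this shows that for an absolute constant $K$,
\begin{equation}\label{lev}
|\ln(\hat\alpha^{(v)}/\alpha)|\le Ke_v,\qquad\alpha|\ln(\hat x^{(v)}/x_q)|\le Ke_v\ln(1/q)
\end{equation}
for all $v\le v_i$, where $v_i=\max\{v:e_v\ge\ve_i\}$.

\emph{Step 5. Choice of $v$.}
Let $\hat v$ be the largest index such that
\[
|\ln(\hat\alpha^{(v)}/\hat\alpha^{(v-1)})|\le3Ke_v\qquad(1\le v\le\hat v),
\]
and put $\hat\alpha_n=\hat\alpha^{(\hat v)}$. By (\ref{lev}), $\hat v\ge v_i$. Therefore
\[
|\ln(\hat\alpha_n/\alpha)|\le Ke_{v_i}+3K\sum_{v>v_i}e_v=4Ke_{v_i}<8K\ve_i ,
\]
which gives (\ref{up}).

For the quantile, use the same rule with the inequalities
\[
\hat\alpha^{(0)}|\ln(\hat x^{(v)}/\hat x^{(v-1)})|\le6Ke_v\ln(1/q).
\]
By (\ref{lev}), $\hat\alpha^{(0)}/\alpha\in[1/2,2]$. Hence the selected index is again at least $v_i$, and $\alpha|\ln(\hat x_n/x_q)|\le13Ke_{v_i}\ln(1/q)$.
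\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
By Theorems \ref{T1} and \ref{T2}, $\ve_n^*$ has the order of the smallest $\ve$ satisfying (A). With $p=\ve^{1/b}$, $z=N\ve p$ and $J=\int_0^z\min\{p,\beta(t)\}\,dt$, condition (A) reads $J\le N\ve^2p^2$.

In the five cases, $J$ is at most a constant multiple of
\[
p,\qquad p\ln(1/p),\qquad p^{1-1/a},\qquad\ln n,\qquad z^{1-a},
\]
respectively. Hence a large multiple of the stated rate satisfies (A).

Conversely, (A) entails $\beta(z)\le\ve p$ and $z\ge1$ by (\ref{A2}). For small $\ve$ this makes $J$ at least a constant multiple of the same five expressions, with $\ln(1/\ve)$ in place of $\ln n$ in the fourth. The smallest solution is at most a negative power of $n$, so $\ln(1/\ve)$ and $\ln(1/p)$ are at least of order $\ln n$. The lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
For the class $\C_{a,b}$ we have $p=\ve^{1/b}$ and $z=N\ve^{1+1/b}$. If $a<\infty$ and $t\ge1$, then $(2t)^{-a}\le\beta(t)\le t^{-a}$.

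\emph{Necessity.} Let $0<u<\min\{s(a,b),s(a',b')\}$. Apply Theorem \ref{T1} with $\lambda=1$ to these two classes. For large $n$, conditions (A) and (B) hold with both accuracies equal to $\ve=8n^{-u}$.

Condition (B) forces $z\ge1$ and, if $a'<\infty$, also $n(2z)^{-a'}\le z$. In either case $2z\ge n^{1/(1+a')}$. Letting $n\to\infty$ gives $u\le g(a',b)$. This proves the second inequality in (\ref{prof}), and in particular $s\le g$.

By (\ref{A2}), the interval $[0,z]$ contains the set $\{t:\beta(t)\ge p\}$, whose length is at least $p^{-1/a}/2$. So (A) gives $n\ve^2p^{1+1/a}\ge1/2$. Taking $(a',b')=(a,b)$, we conclude that $s\le r$.

\emph{Sufficiency.} Take $\lambda=\ln n$ and $\ve_{a,b}=(1+\ln N)N^{-s(a,b)}$. Keep those $(a,b)\in\Theta$ for which $\ve_{a,b}\le c_0$. Every point with $s(a,b)>0$ is kept for all large $n$.

For two such points put $\ve=\ve_{a,b}\vee\ve_{a',b'}$. By (\ref{prof}),
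\begin{equation}\label{zlow}
z=N\ve^{1+1/b}\ge(1+\ln N)N^{1/(1+a')} .
\end{equation}
This gives (B).

To check (A), take $\ve=\ve_{a,b}$ and note that $1\le z\le N$. If $a\ge1$, the integrand in (A) is at most $p^{1-1/a}\min\{1,1/t\}$. So (A) follows from
\[
N\ve^2p^{1+1/a}=N\ve^{1/r(a,b)}\ge1+\ln N .
\]
If $a<1$, the integrand is at most $z^{1-a}\min\{1,1/t\}$ on $[0,z]$. So (A) follows from $z^{1+a}\ge N(1+\ln N)$, which holds by (\ref{zlow}) with $(a',b')=(a,b)$.

Theorem \ref{T2} now yields (\ref{ach}). For quantiles, the normalising factors in Theorems \ref{T1} and \ref{T2} lie between $\ln2$ and $O(\ln n)$, so they do not affect the exponents.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C5}]
Direct calculation shows that
\begin{equation}\label{thr}
r(\infty,b)\le g(a,b)\iff a\ge1+1/b .
\end{equation}

(i) If $a_0\ge1+1/b_0$, then $r(a,b)\le r(\infty,b)\le g(a',b)$ for all $a'\ge a_0$ and $b\ge b_0$, so (\ref{prof}) holds. If $a_0<1+1/b_0$, then $g(a_0,b_0)<r(\infty,b_0)<1/2$. Also $g(a_0,b_0)<g(a_0,\infty)$, and hence $g(a_0,b_0)<r(a_0,\infty)$. The pair $(\infty,b_0)$, $(a_0,\infty)$ violates (\ref{prof}).

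(ii) Here $r=g$, and $g$ is strictly increasing in each argument. So the second inequality in (\ref{prof}) fails exactly when $a>a'$ and $b<b'$.

(iii) Fix $a'<\infty$ and $b'$. By (\ref{thr}), $s(\infty,b)>g(a',b)$ for all small $b$. Hence $s(a',b')\le g(a',b)$, which tends to $0$ as $b\to0$.

(iv) For this function,
\[
\min\{s(a,b),s(a',b')\}\le\min\{(1+1/b)^{-2},(1+1/a')^{-2}\}\le g(a',b).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
We choose integers $t_1<t_2<\cdots$ and denote
\[
n_j=t_j^{j+3},\qquad\gamma_j=1/t_j,\qquad p_j=t_j^{-j},\qquad\tau_j=t_j^3,\qquad\tau_0=1 .
\]
Take $t_1\ge4$ and $t_{j+1}\ge n_j^2$. Moreover, take $t_j$ so large that
\begin{equation}\label{diag}
\p(|\hat\alpha_{n_j}/\alpha-1|>\gamma_j/4)\le1/j
\end{equation}
for all stationary $\tau_{j-1}$-dependent sequences with envelope $p^{1/j}$. This is possible because $\gamma_j=n_j^{-1/(j+3)}$, while $b/(2b+1)=1/(j+2)$ for $b=1/j$.

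Let $F^{(j)}$ be the law (\ref{F2}) with $\gamma=\gamma_j$ and $p=p_j$. Let $y_j$ and $\eta_j$ be the corresponding values of $x_*$ and $\eta$. Then $t_j/2\le y_j\le n_j$, the sequence $y_j$ increases, and $\eta_j\le t_j^{-j-1}$. The law $F^{(j)}$ has tail index $1+\gamma_j$. It has envelope $p^{1/j}$, since $\gamma_j=p_j^{1/j}$.

Let $G_j$ be the restriction of the non-negative measure $F_0-(1-\eta_j)F^{(j)}$ to $[y_j,y_{j+1})$. These intervals are disjoint, so the measures
\[
R_j=F_0-\sum_{l\ge j}G_l
\]
are non-negative. Moreover, $|R_j|\ge1-\sum_l\eta_l\ge1/2$.

Let $Y^{(1)}$ be an i.i.d.\ sequence with marginal $R_1/|R_1|$. Obtain $Y^{(j+1)}$ by overwriting $Y^{(j)}$ with an independent layer of runs of length $\tau_j$. Their values have law $G_j/|G_j|$, and their measure $\mu$ has total mass
\[
\kappa_j=\ln(|R_{j+1}|/|R_j|)\le2\eta_j .
\]
By (\ref{marg}), $Y^{(j)}$ has marginal $R_j/|R_j|$. By Lemma \ref{L7}, it is $\tau_{j-1}$-dependent.

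Since $\sum\kappa_j<\infty$, each site is almost surely overwritten only finitely often. The limit $X_t=\lim_jY_t^{(j)}$ has marginal $F_0$. Apply Lemma \ref{L7}, including the layer number in the mark. For every $a>0$,
\[
k^a\beta_X(k)\le2k^a\sum_{j:\,\tau_j>k}\kappa_j\le4\sum_{j:\,\tau_j>k}\tau_j^{\,a-(j+1)/3}\to0\qquad(k\to\infty).
\]

The expected number of runs from layers $l\ge j$ that meet $\{1,\ldots,n_j\}$ is at most
\[
\kappa_j(1+n_j/\tau_j)+n_j\sum_{l>j}\kappa_l\le4/t_j+4n_j/t_{j+1}\to0 .
\]
So $X$ and $Y^{(j)}$ agree on $\{1,\ldots,n_j\}$ with probability tending to $1$.

The measures $R_j$ and $(1-\eta_j)F^{(j)}$ coincide on $[1,y_{j+1})$, and both are bounded above by $F_0$. Hence the total variation distance between $R_j/|R_j|$ and $F^{(j)}$ is at most $2/y_{j+1}\le4/n_j^2$. Apply the transition kernel of a maximal coupling to each $Y_t^{(j)}$ independently. This produces a stationary $\tau_{j-1}$-dependent sequence with marginal exactly $F^{(j)}$. It agrees with $Y^{(j)}$ on $\{1,\ldots,n_j\}$ with probability at least $1-4/n_j$.

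Inequality (\ref{diag}) applies to that sequence. Consequently, with probability tending to $1$, the estimate computed from $X_1,\ldots,X_{n_j}$ satisfies
\[
\hat\alpha_{n_j}-1\ge(1+\gamma_j)(1-\gamma_j/4)-1\ge\tfrac12n_j^{-1/(j+3)} .
\]
For every $u>0$, the right-hand side exceeds $n_j^{-u}$ for all large $j$.
\end{proof}

It remains to bound the mixing coefficients of a sequence built from runs.

\begin{lemma}\label{L7}
Let $\{\xi_t\}$ be i.i.d.\ and independent of the runs. Suppose that $X_t$ is a fixed measurable function of $\xi_t$ and of the lengths and marks of the runs covering $t$. Then $\{X_t\}$ is stationary, and
\[
\beta_X(k)\le2\mu(\tau>k)\qquad(k\ge1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L7}]
Stationarity is clear. Let $\Pi$ be the set of runs that cover both $0$ and $k$. Its expected size is $\int(\tau-k)_+\tau^{-1}\,d\mu\le\mu(\tau>k)$. Apart from $\Pi$, the families $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$ depend on disjoint, independent sets of runs and variables $\xi_t$.

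Recompute $\{X_t\}_{t\ge k}$ with $\Pi$ replaced by an independent copy $\Pi'$. The new family has the same law as the old one and is independent of $\{X_t\}_{t\le0}$. It coincides with the old one if $\Pi$ and $\Pi'$ are both empty, which fails with probability at most $2\mu(\tau>k)$.
\end{proof}

\end{document}
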